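\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Ej}[1]{\mathbb{E}_j\!\left[#1\right]}
\newcommand{\gamlow}{\gamma_{\rm low}}
\newcommand{\Flow}{F_{\rm low}}
\newcommand{\kvar}{\kappa_{\rm var}}
\DeclareMathOperator*{\average}{average}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Complexity of Adagrad-like algorithms\\ by expanding a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the complexity theorem of Gratton, Jerad and Toint
for stochastic Adagrad-like methods with an arbitrary exponent $\mu\in(0,1)$.
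The correlation between the sampled gradient and its scaling is handled by
expanding one square, and all exponents are treated together. The resulting
bound implies the original one, constants included, and depends more mildly on
the algorithm's parameters. The same argument is then applied to these authors'
second class of methods.
\end{abstract}

\section{Introduction}

Adagrad \cite{DHS,MS} divides each component of a noisy gradient by the square
root of the sum of its squared values so far, and never evaluates the objective
function. Gratton, Jerad and Toint \cite{GJT} replaced the square root by any
power $\mu\in(0,1)$ and allowed random, nonmonotone stepsizes. Their main result
\cite[Theorem~3.5]{GJT} is an explicit bound on the expected average squared
gradient norm for smooth nonconvex problems. The difficulty is that the scaling
depends on the very sample it scales, so that the step is biased. We show that
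this difficulty takes only a few lines to resolve, because one sample can only
move the scaling by a bounded amount.

\subsection{Related work}

The usual remedy for the bias is to compare the scaling with a \emph{proxy} that
is known before the sample is drawn. Ward, Wu and Bottou \cite{WWB} control the
resulting error by Young's inequality and absorb it in the second-order term.
D\'efossez et al.\ \cite{DBBU} do so for componentwise Adagrad, with a proxy
defined by a conditional expectation, and \cite{GJT} extends their calculation
to all $\mu$. Proxies built from bounds on the current sample occur, for
$\mu=\frac12$, in the high-probability analyses \cite{AK,HL}, and a proxy with a
free parameter is used in \cite{Liu}. Our proof belongs to this line of work.
We owe its plan to \cite{WWB,DBBU}, and our proxy is closest to that of
\cite{HL}.

A second line of work takes the previous scaling as a proxy and sums the errors
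by a separate telescoping argument \cite{CLSH,Zhou,AMMC,WZMC}. One may also avoid
the bias by delaying the scaling in the algorithm itself \cite{LO}, or control
it by a condition on the accumulated variance \cite{GT}, but this changes the
method or the assumptions.

\subsection{Our contributions}

\begin{enumerate}
\item We prove \cite[Theorem~3.5]{GJT} from one square and one comparison of a
sum with an integral. The only result quoted is the standard quadratic upper
bound for functions with Lipschitz gradient.
\item We sharpen that theorem: the constant accounting for the bias no longer
grows when the initial scaling or the lower bound on the stepsizes tends to zero.
\item We deduce the rates of the ``divergent series'' methods of \cite{GJT} from
the same square, correcting the constants stated there.
\end{enumerate}

Section~\ref{s:frame} recalls the setting. Section~\ref{s:adag} contains the
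proof and compares it with earlier ones. Section~\ref{s:div}, which is not needed
for the main result, treats the second class, and Section~\ref{s:concl} concludes.

\section{The first-order framework}\label{s:frame}

We consider minimizing $F:\mathbb{R}^n\to\mathbb{R}$ under the following condition.

\begin{assumption}\label{a:F}
$F$ is bounded below by a constant $\Flow$ and is differentiable, and its gradient
$G$ is Lipschitz continuous with constant $L$ in the Euclidean norm $\|\cdot\|$.
\end{assumption}

\noindent
The methods of \cite{GJT} have the following form.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2.1: {\sf ASGRAD}}\\[1ex]
Given $x_0\in\mathbb{R}^n$ and $\gamlow\in(0,1]$, repeat for $j=0,1,\ldots$
\begin{description}
\item[Step 1.] Choose $\gamma_j\in[\gamlow,1]$, sample a gradient $g_j$ at $x_j$,
and compute scaling factors $w_{i,j}>0$ $(i=1,\ldots,n)$ from $g_0,\ldots,g_j$.
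\item[Step 2.] Set $z_{i,j}=g_{i,j}/w_{i,j}$ and $x_{j+1}=x_j-\gamma_jz_j$.
\end{description}}}
\end{center}

\noindent
We write $G_j=G(x_j)$ and $\Gamma_0=F(x_0)-\Flow$. A quantity of iteration $j$ is
\emph{predictable} if it is measurable with respect to $g_0,\ldots,g_{j-1}$, and
$\mathbb{E}_j$ is the expectation conditional on these samples.

\begin{assumption}\label{a:g}
There is a $\kappa_g\ge1$ such that, for all $j\geq 0$, $\gamma_j$ is predictable,
$\Ej{g_j}=G_j$ and $\|g_j\|_\infty\le\kappa_g$.
\end{assumption}

\noindent
Together, these are Assumptions~2.1--2.4 of \cite{GJT}. They imply that $G_j$ is
predictable and bounded. We only consider rules for which each $w_{i,j}$ lies
between two positive constants (depending on $j$), so all expectations below are
those of bounded variables.

Fix $k\ge0$ and let $\sum_{i,j}$ denote the sum over $1\le i\le n$ and
$0\le j\le k$. Assumption~\ref{a:F} gives
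$F(x+s)\le F(x)+G(x)^Ts+\frac L2\|s\|^2$ for all $x$ and $s$
\cite[Lemma~1.2.3]{Nes}. Adding these inequalities along the iterates, and using
$\gamma_j\le1$ and $F(x_{k+1})\ge\Flow$, we obtain
\begin{equation}\label{descent}
\sum_{i,j}\gamma_jG_{i,j}z_{i,j}\le\Gamma_0+\frac L2\sum_{i,j}z_{i,j}^2 .
\end{equation}

\section{The Adagrad-like class}\label{s:adag}

We first show that exchanging the scaling factors for predictable ones amounts to
increasing the Lipschitz constant.

\begin{lemma}\label{l:square}
Let Assumptions~\ref{a:F} and \ref{a:g} hold, and let each $u_{i,j}$ be predictable
and lie between two positive constants. Then
\begin{equation}\label{master}
\frac{3\gamlow}{4}\,\E{\sum_{i,j}\frac{G_{i,j}^2}{u_{i,j}}}
\le\Gamma_0+\E{\sum_{i,j}\left(\frac L2+\frac{(u_{i,j}-w_{i,j})^2}{u_{i,j}}\right)z_{i,j}^2}.
\end{equation}
\end{lemma}

\begin{proof}
Omit the indices. Since $wz=g$, expanding
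$\big(\frac12G+(u-w)z\big)^2\ge0$ and dividing by $u$ gives
\begin{equation}\label{square}
\frac{Gg-\frac14G^2}{u}\le Gz+\frac{(u-w)^2}{u}\,z^2 .
\end{equation}
Multiply by $\gamma$. As $\gamma$, $G$ and $u$ are predictable, the left-hand side
then has conditional expectation $\frac34\gamma G^2/u$. Summing over $i$ and $j$,
taking expectations, and using \eqref{descent} and $\gamlow\le\gamma\le1$ yields
\eqref{master}.
\end{proof}

The Adagrad-like class is defined, for $\mu\in(0,1)$ and $\varsigma>0$, by
\begin{equation}\label{adag}
w_{i,j}=v_{i,j}^\mu,\qquad v_{i,j}=v_{i,j-1}+g_{i,j}^2,\qquad v_{i,-1}=\varsigma .
\end{equation}
We apply the lemma with the value that $w_{i,j}$ would take if the new sample were
as large as possible.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:F} and \ref{a:g} hold and let {\sf ASGRAD} use \eqref{adag}.
Set
\[
V_k=\varsigma+(k+1)\kappa_g^2,\qquad
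\delta=(\varsigma+\kappa_g^2)^\mu-\varsigma^\mu,\qquad
\Phi_k=\int_\varsigma^{V_k}\frac{dt}{t^{2\mu}} .
\]
Then, for all $k\ge0$,
\begin{equation}\label{main}
\E{\average_{j\in\{0,\ldots,k\}}\|G_j\|^2}
\le\frac{4V_k^\mu}{3\gamlow(k+1)}
\left[\Gamma_0+n\left(\frac L2+\delta\right)\Phi_k\right].
\end{equation}
\end{theorem}

\begin{proof}
Take $u_{i,j}=(v_{i,j-1}+\kappa_g^2)^\mu$, which is predictable and at most
$V_k^\mu$ for $j\le k$. Because $t^\mu$ is increasing and concave and
$v_{i,j-1}\ge\varsigma$,
\begin{equation}\label{gap}
0\le u_{i,j}-w_{i,j}\le(v_{i,j-1}+\kappa_g^2)^\mu-v_{i,j-1}^\mu\le\delta,
\end{equation}
and so $(u_{i,j}-w_{i,j})^2/u_{i,j}\le u_{i,j}-w_{i,j}\le\delta$. Because
$t^{-2\mu}$ is decreasing and $v_{i,k}\le V_k$,
\begin{equation}\label{riemann}
\sum_{j=0}^kz_{i,j}^2=\sum_{j=0}^k\frac{v_{i,j}-v_{i,j-1}}{v_{i,j}^{2\mu}}
\le\sum_{j=0}^k\int_{v_{i,j-1}}^{v_{i,j}}\frac{dt}{t^{2\mu}}\le\Phi_k .
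\end{equation}
Substituting these bounds in \eqref{master} gives \eqref{main}.
\end{proof}

It remains to check that \eqref{main} is at least as strong as the original bound.
For the rule \eqref{adag}, the constants of \cite{GJT} are
\[
\kappa_\Delta=\frac{\mu}{\gamlow}\left[\kappa_g^{2\mu}
+\frac{\kappa_g^2}{\varsigma^{1-\mu}}
+\frac{\kappa_g^{4-2\mu}}{\varsigma^{2-2\mu}}
+\kappa_g^{2-2\mu}\kappa_\mu\right],
\qquad
\kappa_\Box=\frac{\kappa_g^{2\mu}(4\kappa_\Delta+L)}{(1-\frac\mu2)\gamlow},
\]
where $\kappa_\mu=\varsigma^{2\mu-1}$ if $\mu<\frac12$ and
$\kappa_\mu=\kappa_g^{4\mu-2}$ otherwise.

\begin{corollary}[Theorem~3.5 of \cite{GJT}]\label{c:gjt}
If, in addition, $\varsigma\le\kappa_g$, then
\begin{equation}\label{gjt}
\E{\average_{j\in\{0,\ldots,k\}}\|G_j\|^2}
\le\frac{2\kappa_g^{2\mu}\,\Gamma_0}{(1-\frac\mu2)\gamlow(k+1)^{1-\mu}}
+\frac{n\kappa_\Box\Phi_k}{(k+1)^{1-\mu}} .
\end{equation}
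\end{corollary}

\begin{proof}
We have $V_k^\mu\le2^\mu\kappa_g^{2\mu}(k+1)^\mu$ since
$\varsigma\le\kappa_g\le\kappa_g^2$. The inequality $(1+t)^\mu\le1+\mu t$ gives
\[
\delta\le\frac{\mu\kappa_g^2}{\varsigma^{1-\mu}}\le2\kappa_\Delta
\qquad\text{and}\qquad
\frac43\,2^\mu\le\frac43(1+\mu)\le2+\mu\le\frac{2}{1-\frac\mu2}.
\]
Inserting these bounds in \eqref{main} gives \eqref{gjt}.
\end{proof}

The three cases stated in \cite{GJT} are exactly \eqref{gjt} with the integral
written out:
\[
\Phi_k=\frac{V_k^{1-2\mu}-\varsigma^{1-2\mu}}{1-2\mu}\quad(\mu\ne\tfrac12),
\qquad
\Phi_k=\log\left(1+(k+1)\frac{\kappa_g^2}{\varsigma}\right)\quad(\mu=\tfrac12).
\]
The orders are $\mathcal{O}(k^{-\mu})$ for $\mu<\frac12$,
$\mathcal{O}(\log k/\sqrt k)$ for $\mu=\frac12$ and $\mathcal{O}(k^{\mu-1})$ for
$\mu>\frac12$.

Note also that $\delta\le\kappa_g^{2\mu}$ for every $\varsigma$, by subadditivity
of $t^\mu$, whereas $\kappa_\Delta$ grows like $\varsigma^{2\mu-2}/\gamlow$ as
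$\varsigma\to0$. In that limit the bound \eqref{main} stays finite if
$\mu<\frac12$ and grows only logarithmically if $\mu=\frac12$, the latter in
agreement with \cite{DBBU}.

\subsection{Comparison with prior proofs}

The estimates \eqref{descent} and \eqref{riemann} are standard (for the second,
see \cite{LO,WWB,DBBU,GJT}). The proofs differ in how they treat the bias, which
here consists of \eqref{square} and \eqref{gap}.

In \cite{GJT} the proxy is $(\Ej{v_{i,j}})^\mu$, which may lie on either side of
$w_{i,j}$. An auxiliary inequality on powers splits the error into four terms. Each
receives its own Young inequality, two of these have weights involving
$1/\Ej{g_{i,j}^2}$, and the last requires a case distinction at $\mu=\frac12$. The
proof of \cite{DBBU}, which is limited to $\mu=\frac12$, has two such terms. Since
\eqref{gap} holds for every realization, we need no splitting, no conditional
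second moments and no cases.

The telescoping analyses do not contain Corollary~\ref{c:gjt} as they stand. For
Adagrad, \cite{Zhou,WZMC} take $\mu=\frac12$ and a constant stepsize
(\cite{WZMC} allows unbounded gradients, which we do not), while the nonconvex
result of \cite{AMMC} concerns AMSGrad. The general bound of \cite{CLSH} involves
the total variation of $\gamma_j/w_{i,j}$, which can be of order $k^{1-\mu}$ for
oscillating stepsizes and then gives no convergence.

That approach can nevertheless be adapted by delaying $w_{i,j}$ but not $\gamma_j$.
One bounds the error by $\kappa_g^2(v_{i,j-1}^{-\mu}-v_{i,j}^{-\mu})$, performs a
second summation to reach $\kappa_g^2(\varsigma^{-\mu}-V_k^{-\mu})$, and compares
this with $\Phi_k$. Our saving over this adaptation is smaller than over the
published proof: we avoid the second summation and the comparison. We also avoid
the factor $\varsigma^{-\mu}$, since $\delta\Phi_k=o(\varsigma^{-\mu})$ as
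$\varsigma\to0$ for every $\mu\in(0,1)$.

\section{The ``divergent series'' class}\label{s:div}

Let $\mu\in(0,1)$, $\varsigma\in(0,\kappa_g]$ and $\alpha>1$. The second class of
\cite{GJT} uses $w_{i,j}=\xi_{i,j}(j+1)^\mu$, where $\xi_{i,-1}=\varsigma$ and
\[
\textit{maxgi:}\quad
\xi_{i,j}=\begin{cases}|g_{i,j}|&\text{if }|g_{i,j}|\ge\alpha\xi_{i,j-1},\\
\xi_{i,j-1}&\text{otherwise,}\end{cases}
\qquad
\textit{avrgi:}\quad
\xi_{i,j}=\max\left[\varsigma,\frac1{j+1}\sum_{\ell=0}^j|g_{i,\ell}|\right].
\]
For both rules $\varsigma\le\xi_{i,j}\le\kappa_g$. With \emph{maxgi}, each component
of $\xi$ therefore changes at most
$\tau=\lfloor\log(\kappa_g/\varsigma)/\log\alpha\rfloor$ times. We set
\[
a=\frac{3\gamlow}{4\kappa_g},\qquad
(b,c)=\left(\frac{\kappa_g^2\tau}{\varsigma},\frac{L}{2\varsigma^2}\right)
\text{ for \emph{maxgi}},\qquad
(b,c)=\left(0,\frac{L+2\kappa_g}{2\varsigma^2}\right)\text{ for \emph{avrgi}}.
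\]

\begin{theorem}\label{t:div}
Let Assumptions~\ref{a:F} and \ref{a:g} hold and let {\sf ASGRAD} use either rule.
Then, for all $k\ge0$,
\begin{equation}\label{div1}
\E{\average_{j\in\{0,\ldots,k\}}\|G_j\|^2}
\le\frac{1}{a(k+1)^{1-\mu}}
\left[\Gamma_0+nb+nc\kappa_g^2\sum_{j=0}^k\frac1{(j+1)^{2\mu}}\right].
\end{equation}
Suppose also that $\Ej{g_{i,j}^2}\le(1+\kvar)G_{i,j}^2$ for some $\kvar\ge0$ and
all $i,j$. Let $\theta\in(0,a)$ and let $J\ge0$ be an integer with
$(J+1)^\mu\ge c(1+\kvar)/(a-\theta)$. Then, for all $k>J$,
\begin{equation}\label{div2}
\E{\average_{j\in\{J+1,\ldots,k\}}\|G_j\|^2}
\le\frac{(k+1)^\mu}{\theta(k-J)}\left[\Gamma_0+nb+nc\kappa_g^2J\right].
\end{equation}
\end{theorem}

\begin{proof}
For \emph{avrgi}, let $u_{i,j}$ be $w_{i,j}$ with $|g_{i,j}|$ replaced by
$\kappa_g$. Omitting indices, we have $0\le u-w\le\kappa_g(j+1)^{\mu-1}$, and hence
$(u-w)^2/u\le\kappa_g$.

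For \emph{maxgi}, let $u_{i,j}=\xi_{i,j-1}(j+1)^\mu$. For each $i$, we have $u=w$
at all but at most $\tau$ iterations. At those, $0<w-u<w$, and hence
$(u-w)^2z^2/u\le g^2/u\le\kappa_g^2/\varsigma$.

In both cases $u_{i,j}\le\kappa_g(j+1)^\mu$ and $w_{i,j}\ge\varsigma(j+1)^\mu$, so
Lemma~\ref{l:square} gives
\[
a\sum_{j=0}^k\frac{\E{\|G_j\|^2}}{(j+1)^\mu}
\le\Gamma_0+nb+\sum_{j=0}^k\frac{c\,\E{\|g_j\|^2}}{(j+1)^{2\mu}} .
\]
Using $j\le k$ on the left and $\|g_j\|^2\le n\kappa_g^2$ on the right proves
\eqref{div1}. Under the additional hypothesis, each term of the last sum with
$j\ge J$ is at most $(a-\theta)\E{\|G_j\|^2}/(j+1)^\mu$ and can be moved to the
left. Each of the other $J$ terms is at most $nc\kappa_g^2$, and \eqref{div2}
follows.
\end{proof}

These bounds have the orders in $k$ of Theorems~4.3 and 4.4 of \cite{GJT}, but
different constants. Our threshold $J$ includes the factor $1+\kvar$, which is
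present in the proof in \cite{GJT} but missing from the threshold defined there.
More importantly, those theorems have $\kappa_1=\gamlow/\varsigma$ (\emph{maxgi}) or
$\kappa_1=\gamlow/(2\varsigma)$ (\emph{avrgi}) in place of $a$, and these values are
too large.

To see this, take $n=1$, $F(x)=\frac12x^2$ for $|x|\le1$ and $F(x)=|x|-\frac12$
otherwise, with exact gradients and
\[
\kappa_g=L=\gamlow=1,\qquad \mu=\tfrac12,\qquad \varsigma=\tfrac18,\qquad
\alpha=2,\qquad x_0=1+2\sqrt{k+1}.
\]
Since $\sum_{j=0}^k(j+1)^{-1/2}\le2\sqrt{k+1}$, both rules give $x_j\ge1$ and
$\xi_{1,j}=G_j=1$ for all $j\le k$. The averages thus equal $1$. As $k\to\infty$,
however, the bound of \cite[Theorem~4.3]{GJT} tends to $2/\kappa_1\le\frac12$, and
the first bound of \cite[Theorem~4.4]{GJT} with $\theta=3$ tends to $\frac23$.

\section{Conclusions}\label{s:concl}

If the past determines an interval of length $\delta$ containing the next scaling
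factor, the bias of the step costs no more than a factor $\frac43$ and the
replacement of $L$ by $L+2\delta$. This follows from expanding one square, and it
yields the theorem of Gratton, Jerad and Toint for all $\mu\in(0,1)$ with smaller
constants. The same square gives the rates of their second class. Our choice of
proxy relies on bounded samples, an assumption shared with \cite{GJT}, and we make
no claim beyond that setting.

\end{document}
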